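\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Sharp $\log^3 T$ Law for the Bayesian Regret of\\
Bounded-Span Stochastic Control with Side Information}
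\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of learning in long-horizon stochastic optimal control.
The randomness is exogenous and observed. Given a finite Markov context, its
law belongs to a smooth, identifiable parametric family, and the prior density
is bounded above and away from zero on a compact convex set. Apart from
measurability, the control problem is only required to have bounded costs and
optimal value functions of uniformly bounded span. We prove that solving the
Bayesian Bellman equation each time the sample size doubles gives Bayesian
regret $O(\log^3T)$ over $T$ stages. For discounted costs, the same bound holds
with the effective horizon in place of $T$. The rate is sharp: for every such
statistical model, there is a control problem in this class on which every
policy has Bayesian regret of order at least $\log^3T$. Solving the equation
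after every observation can instead cost the square root of the effective
horizon.
\end{abstract}

\section{Introduction}

In many control problems the dynamics and costs are known, and the law of an
exogenous input, such as demand, has to be learned from its realizations. A
natural procedure is to estimate this law, solve the resulting Bellman equation,
act, and repeat. Shapiro, Zhou, Lin and Wang \cite{SZLW} developed a Bayesian
version based on the posterior predictive distribution. Milz, Shapiro and Zhou
\cite{MSZ} extended it to inputs modulated by an observed Markov chain of
contexts. They proved that the Bayesian value function is consistent and, under
additional hypotheses, asymptotically normal. Functional limit theorems for
sample average approximations appear in \cite{CIM}. These results describe the
estimated optimal value at a fixed discount factor. They leave open how much the
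decision maker loses by running the procedure for a long time, and whether
another procedure loses less.

This loss, the regret, has been studied along three main lines. The first uses a
bound on the diameter or on the span of the optimal value function. For finite
Markov decision processes, it leads to regret of order $T^{1/2}$ over $T$ stages,
up to logarithms \cite{BT,JOA,BZ}. Smoothly parameterized systems on general
spaces are considered in \cite{AS}, and square-root bounds for episodic problems
with exogenous inputs are given in \cite{LCSD,MSR}. The second line obtains
logarithmic regret for finite models, with constants that depend on the gaps
between actions \cite{BK,GM,Boone}. The third proves fast rates at a fixed
discount factor under margin or growth conditions on the action-value function
\cite{HKU,WBG}. Gaps usually vanish on continuous spaces. Margin and growth
conditions concern the solution of the Bellman equation, and they are hard to
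verify uniformly in the horizon.

In this paper, we show that none of these gap, margin or growth conditions is
needed once the regret is averaged over the parameter. We use the contextual
model of \cite{MSZ}, with a correctly specified regular parametric family
(Assumption~\ref{as:stat}). The control problem has bounded costs and optimal
value functions of uniformly bounded span (Assumption~\ref{as:span}). Its state
and control spaces are arbitrary standard Borel spaces. The costs and dynamics
may be discontinuous, the optimal policy need not be unique, and the controlled
process need not mix. Under these two assumptions, we obtain the following results.
\begin{itemize}
\item If the Bayesian Bellman equation is solved whenever the sample size
doubles, the Bayesian regret is $O(\log^3T)$ over $T$ stages and
$O(\log^3(2/(1-\gamma)))$ under discount factor $\gamma$
(Theorem~\ref{thm:upper}). The control problem enters the constant only through
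the bound on costs and spans. At Lebesgue-almost every parameter, the $T$-stage
rate holds up to a factor $(\log\log T)^{1+\varepsilon}$.
\item The exponent $3$ is optimal. For every statistical model in our class, we
construct one control problem, with a compact infinite-dimensional state space,
on which every policy has Bayesian regret of order at least $\log^3T$
(Theorem~\ref{thm:lower}). This includes the fully adaptive Bayesian policy that
treats the posterior as a state.
\item The frequency of updates matters. Solving the equation at every stage, as
in \cite{MSZ}, has Bayesian regret of order at least $(1-\gamma)^{-1/2}$ on a
one-dimensional problem with a fixed adjustment cost
(Proposition~\ref{prop:every}).
\end{itemize}
To our knowledge, no polylogarithmic bound was known in this generality. The
result closest in spirit is Lai's $\log^2T$ law for the Bayes risk of multi-armed
bandits \cite{Lai}. There, the extra logarithm pays for exploration. Here, no
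exploration is needed, and the two extra logarithms come from the memory of the
controlled system.

The main step is a stability estimate for optimal policies
(Proposition~\ref{prop:stab}): on average over the parameter, a parameter error of order
$1/(\sqrt{\ell}\log\ell)$ costs only a constant over $\ell$ stages. Its proof is
an induction over time scales. It borrows the device of touching a function by
paraboloids from the theory of semiconcave functions and elliptic equations
\cite{CS,CC}. We also use the classical tools of Bellman residuals \cite{Mandl},
likelihood ratio derivatives \cite{Glynn}, and doubling epochs \cite{JOA}.

\section{Problem Statement}

The state space $\X$, control space $\U$ and randomness space $\Xi$ are standard
Borel spaces, and $\mathrm{d}\xi$ is a $\sigma$-finite measure on $\Xi$. The
context $\{\eta_t\}_{t\ge1}$ is a Markov chain on a finite set $\HH$ with known
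transition matrix $\varpi$. Given $\eta_t$ and the past, $\xi_t$ has density
$q(\cdot|\eta_t)$, and $\eta_{t+1}$ is drawn independently from
$\varpi_{\eta_t,\cdot}$. With $z_t\coloneqq(x_t,\eta_t)$, the dynamics and costs are
\[
x_{t+1}=F(z_t,u_t,\xi_t),\qquad c_t\coloneqq c(z_t,u_t,\xi_t),
\]
where $F$ and $c$ are measurable and $z_1$ is deterministic. A policy selects
$u_t\in\U$ as a measurable function of $\eta_1,\dots,\eta_t$,
$\xi_1,\dots,\xi_{t-1}$, and possibly an independent random seed.

For a discount factor $\gamma\in(0,1)$, let $H\coloneqq(1-\gamma)^{-1}$ be the
effective horizon. For $z=(x,\eta)$, set
\[
[\Q_qV](z,u)\coloneqq\int_\Xi\Big[c(z,u,\xi)+\gamma\sum_{\eta'\in\HH}
\varpi_{\eta,\eta'}V\big(F(z,u,\xi),\eta'\big)\Big]q(\xi|\eta)\dd\xi .
\]
The Bellman equation for the conditional density $q$ is
\begin{equation}\label{eq:bellman}
V_q(z)=\min_{u\in\U}\,[\Q_qV_q](z,u).
\end{equation}
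A measurable map that selects a minimizer at every $z$ is called a
\emph{$q$-optimal policy}. We suppress the dependence of these objects on $\gamma$.

\paragraph{Bayesian reformulation.}
The true density is $f_\theta\coloneqq f(\cdot|\cdot,\theta)$ for an unknown
$\theta\in\Theta\subset\bbr^s$ with prior density $p$. We write $\bbp_\theta$ and
$\bbe_\theta$ for the corresponding law and expectation, adding a superscript to
indicate the policy. After $N$ observations, the posterior and the posterior
predictive density are
\[
\mathsf p_N(\theta)\propto p(\theta)\prod_{t=1}^Nf(\xi_t|\eta_t,\theta),
\qquad q_N\coloneqq\int_\Theta f_\theta\,\mathsf p_N(\theta)\dd\theta .
\]
Equation \eqref{eq:bellman} with $q=q_N$ is the Bayesian Bellman equation of
\cite{MSZ}. We let $\pi_N^*$ be any $q_N$-optimal policy that is jointly
measurable in the data and the state.

Our first assumption concerns only the statistical model. Here $\|\cdot\|$ is
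the Euclidean norm for vectors and the operator norm for matrices.

\begin{assumption}\label{as:stat}
{\rm(i)} $\Theta$ is compact and convex with nonempty interior, and $p$ is bounded
above and away from zero on $\Theta$.
{\rm(ii)} The context chain is irreducible and aperiodic, with stationary law $\nu$.
{\rm(iii)} The densities $f(\xi|\eta,\theta)$ are defined, positive and twice
continuously differentiable for $\theta$ in an open convex set $O\supset\Theta$.
For some $L>0$ and all $(\eta,\theta)\in\HH\times O$,
\[
\int_\Xi\frac{\|\nabla_\theta f(\xi|\eta,\theta)\|^2}{f(\xi|\eta,\theta)}\dd\xi\le L^2,
\qquad
\int_\Xi\|\nabla^2_\theta f(\xi|\eta,\theta)\|\dd\xi\le L^2 .
\]
{\rm(iv)} Distinct points of $\Theta$ give distinct laws of $\xi$ in at least one
context, and the Fisher information
$\sum_{\eta}\nu(\eta)\int_\Xi f^{-1}\nabla_\theta f\,\nabla_\theta f^\top\dd\xi$
is nonsingular on $\Theta$.
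\end{assumption}

The second assumption concerns the control problem. It is the classical
condition of Ross \cite{Ross}, imposed uniformly over the model. By a
\emph{mixture} we mean an average of $f_\theta$ with respect to a probability
measure on $O$. In particular, $f_\theta$ and $q_N$ are mixtures.

\begin{assumption}[Bounded span]\label{as:span}
There is a constant $B$ such that $0\le c\le B$ and, for every $\gamma\in(0,1)$ and
every mixture $q$, equation \eqref{eq:bellman} has a bounded measurable solution with
\[
\sup_zV_q(z)-\inf_zV_q(z)\le B .
\]
Moreover, $q$-optimal policies and jointly measurable policies $\pi_N^*$ exist.
\end{assumption}

\begin{remark}\label{rem:meas}
The existence and measurability requirements hold if $\X$ and $\U$ are compact
metric spaces, $F$ is continuous in $(x,u)$, and $c$ is bounded and lower
semicontinuous in $(x,u)$. To see this, adjoin $q$, as a point of the separable
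space $L^1$, to the state as a constant coordinate. The resulting discounted
model has a compact control space, a bounded lower semicontinuous expected cost,
and weakly continuous transitions. Such a model has a lower semicontinuous value
function and a Borel minimizer in its Bellman equation \cite[Chapter~9]{BS}.
\end{remark}

\begin{example}
Consider an inventory with lost sales and observed demand $\xi\ge0$. Let
$\X=\U=[0,\bar x]$ and $F(z,u,\xi)=[\max\{x,u\}-\xi]_+$. The cost is any
measurable function with values in $[0,1]$ that is lower semicontinuous in
$(x,u)$, so it may include setup costs and quantity discounts. Suppose that, in
every context and for every $\theta\in O$, demand exceeds some $d>0$ with
probability at least $p_0>0$.

Start two copies of the system from different points. Run their contexts
independently until they meet, which takes expected time at most some
$\tau=\tau(\varpi)$, and use common contexts and demands afterwards. Let the first
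copy use the controls that are optimal for the second. From the meeting time
until the stocks agree, the larger stock is not replenished. They therefore agree
after at most $\lceil\bar x/d\rceil$ demands exceeding $d$. Hence
Assumption~\ref{as:span} holds with $B=\tau+\lceil\bar x/d\rceil/p_0$.
\end{example}

\paragraph{Estimate-then-control with doubling epochs.}
We start without data and choose $u_1$ arbitrarily. For $N=1,2,4,\dots$, we compute
$\pi_N^*$ from the first $N$ observations and set
\begin{equation}\label{eq:epoch}
u_t=\pi_N^*(z_t),\qquad t=N+1,\dots,2N .
\end{equation}
We call this policy $\hat\pi_\gamma$ when every $\pi_N^*$ uses the same discount
factor $\gamma$. We call it $\hat\pi$ when $\pi_N^*$ uses the discount factor
$1-1/(2N)$. The policy $\hat\pi$ requires no knowledge of the horizon or of $B$.

\paragraph{Regret.}
The discounted regret and the $T$-stage regret of a policy $\pi$ are
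\[
R_\gamma(\pi,\theta)\coloneqq\bbe^\pi_\theta\sum_{t=1}^\infty\gamma^{t-1}c_t-V_{f_\theta}(z_1),
\qquad
R_T(\pi,\theta)\coloneqq\bbe^\pi_\theta\sum_{t=1}^Tc_t
-\inf_{\pi'}\bbe^{\pi'}_\theta\sum_{t=1}^Tc_t .
\]
In both cases the benchmark is optimal among all policies for known $\theta$. The
\emph{Bayesian regret} is the integral of the regret against $p$. Both regrets
are continuous in $\theta$ by Lemma~\ref{lem:lr} below.

\section{Stability of optimal policies}\label{sec:stab}

We bound the loss incurred at $\theta$ by a policy that is optimal for a nearby
model. Throughout this section, $\gamma$ is fixed and Assumptions~\ref{as:stat}
and~\ref{as:span} hold.

\paragraph{Notation and terminology.}
The letter $C$ denotes positive constants that depend only on the statistical
model $(f,\Theta,O,p,\varpi)$ and may change between occurrences. The coordinate
vectors of $\bbr^s$ are $\mathsf e_1,\dots,\mathsf e_s$, and
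$\|q-q'\|_1\coloneqq\max_\eta\int_\Xi|q(\xi|\eta)-q'(\xi|\eta)|\dd\xi$.
For a mixture $q$, define
\[
g_q\coloneqq(1-\gamma)\inf_zV_q(z)\ge0,\qquad h_q\coloneqq V_q-\inf_zV_q(z)\in[0,B].
\]
Then \eqref{eq:bellman} reads $g_q+h_q(z)=\min_u[\Q_qh_q](z,u)$. For $q=f_\theta$,
we write $g(\theta)$ and $h_\theta$, and we define the Bellman residual
\[
\Delta_\theta(z,u)\coloneqq[\Q_{f_\theta}h_\theta](z,u)-h_\theta(z)-g(\theta)\in[0,2B].
\]
Finally, $J^\pi_\ell(z,\theta)\coloneqq\bbe_\theta^\pi\sum_{t=1}^\ell c_t$ is the
undiscounted $\ell$-stage cost from $z_1=z$, and $\nabla J^\pi_\ell$ is its
gradient in the parameter.

\subsection{Consequences of smoothness and bounded span}

We begin with two likelihood ratio bounds, which use only Assumption~\ref{as:stat}.

\begin{lemma}\label{lem:lr}
Let $Y$ be a measurable function of $(\xi_1,\eta_2,\dots,\xi_\ell,\eta_{\ell+1})$
that differs from a constant by at most $M$. Then $\varphi(\theta)\coloneqq\bbe_\theta Y$
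is differentiable on $O$, and for $\theta,\theta+\delta\in O$,
\begin{align}
|\varphi(\theta+\delta)-\varphi(\theta)|&\le ML\sqrt\ell\,\|\delta\|,\label{eq:lr1}\\
|\varphi(\theta+\delta)-\varphi(\theta)-\nabla\varphi(\theta)^\top\delta|
&\le\tfrac32ML^2\ell\,\|\delta\|^2.\label{eq:lr2}
\end{align}
\end{lemma}

\begin{proof}
Taylor's formula and Tonelli's theorem give
\begin{equation}\label{eq:taylor}
\|f_{\theta+\delta}-f_\theta-\delta^\top\nabla f_\theta\|_1\le L^2\|\delta\|^2/2 .
\end{equation}
Since densities integrate to one, this implies $\int_\Xi\nabla_\theta f\dd\xi=0$.
Let $\partial$ be the derivative in a unit direction. The scores
$\mathsf s_t\coloneqq\partial\log f(\xi_t|\eta_t,\theta)$ are then martingale
differences under $\bbp_\theta$, with $\bbe_\theta\mathsf s_t^2\le L^2$. The path
density $\mathsf f\coloneqq\prod_{t\le\ell}f(\xi_t|\eta_t,\theta)\varpi_{\eta_t,\eta_{t+1}}$
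satisfies
\[
\partial\mathsf f=\mathsf f\sum_t\mathsf s_t,\qquad
\partial^2\mathsf f=\mathsf f\Big[\Big(\sum_t\mathsf s_t\Big)^2-\sum_t\mathsf s_t^2
+\sum_t\frac{\partial^2f(\xi_t|\eta_t,\theta)}{f(\xi_t|\eta_t,\theta)}\Big].
\]
Thus $\int|\partial\mathsf f|\le L\sqrt\ell$ and
$\int|\partial^2\mathsf f|\le3L^2\ell$ on $O$. Subtract the constant from $Y$ and
apply Taylor's formula to $\mathsf f$ along the segment from $\theta$ to $\theta+\delta$.
\end{proof}

The next lemma says that no policy costs much less than $\ell g(\theta)$, from any
initial state, and that optimal policies nearly attain this cost.

\begin{lemma}\label{lem:span}
{\rm(i)} For mixtures $q$ and $q'$, we have $|g_q-g_{q'}|\le B\|q-q'\|_1$. In
particular, $g$ is $BL$-Lipschitz on $O$.

{\rm(ii)} For every policy $\pi$, initial state $z$, $\theta\in O$ and $\ell\ge1$,
\[
-B\le J_\ell^\pi(z,\theta)-\ell g(\theta)-\bbe_\theta^\pi\sum_{t=1}^\ell\Delta_\theta(z_t,u_t)
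\le B+\ell B/H .
\]
In particular, $J^\pi_\ell(z,\theta)\ge\ell g(\theta)-B$.

{\rm(iii)} Let $\ell\le H$ and $\vartheta\in O$, and let $\pi$ be $q$-optimal for a
mixture with $\|q-f_\vartheta\|_1\le1/\ell$. Then
$J^\pi_\ell(z,\vartheta)\le\ell g(\vartheta)+4B$ for all $z$.
\end{lemma}

\begin{proof}
(i) The bracket in the definition of $\Q_qV_q$ ranges over an interval of length
at most $2B$. Hence $|\Q_{q'}V_q-\Q_qV_q|\le B\|q-q'\|_1$, and the contraction
property gives $\sup_z|V_q-V_{q'}|\le HB\|q-q'\|_1$. This proves the first claim.
The second follows from \eqref{eq:lr1} with $\ell=1$.

(ii) By the definition of $\Delta_\theta$, the middle expression equals
\[
\bbe_\theta^\pi\Big[h_\theta(z_1)-h_\theta(z_{\ell+1})+(1-\gamma)\sum_{t=1}^\ell h_\theta(z_{t+1})\Big].
\]

(iii) The estimates in (i) give
$[\Q_{f_\vartheta}h_q](z,\pi(z))\le h_q(z)+g_q+B/\ell\le h_q(z)+g(\vartheta)+2B/\ell$.
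Summing along the trajectory as in (ii), we get
$J^\pi_\ell(z,\vartheta)\le\ell g(\vartheta)+2B+B+\ell B/H$.
\end{proof}

\subsection{A second-order estimate over long horizons}

Fix $a>0$ such that $14s^2La\le1$ and the closed $2\sqrt s\,a$-neighborhood of
$\Theta$ lies in $O$. Set
\[
r_j\coloneqq\frac{a\,2^{-j/2}}{j+1},\qquad \rho_j\coloneqq2\sqrt s\,r_j,\qquad j=0,1,\dots
\]

\begin{definition}
For $\theta\in\Theta$, let $\G_j(\theta)$ be the set of pairs $(\pi,\vartheta)$ such
that $\|\vartheta-\theta\|\le r_j$ and $\pi$ is $q$-optimal for some mixture $q$
with $\|q-f_\vartheta\|_1\le2^{-j}$.
\end{definition}

These sets decrease in $j$. They contain $(\pi,\theta)$ whenever $\pi$ is
$f_\theta$-optimal.

\begin{proposition}[Stability]\label{prop:stab}
For every $j\ge0$ with $2^j\le H$, there is a continuous function
$W_j\colon\Theta\to[0,\infty)$ with $\int_\Theta W_j\dd\theta\le CB$ such that, for
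all $\theta\in\Theta$, all $(\pi,\vartheta)\in\G_j(\theta)$ and all initial states,
\[
\bbe_\theta^\pi\sum_{t=1}^{2^j}\Delta_\theta(z_t,u_t)\le W_j(\theta).
\]
\end{proposition}

The proof rests on two lemmas that feed into each other. The first shows that a
curvature bound at horizon $\ell$ forces the cost gradients at all initial states
to be close to one another. The second turns this closeness into a curvature
bound at horizon $2\ell$.

Fix $\theta\in\Theta$. For $\ell=2^j\le H$, let $K_j\ge0$ be the least constant such that
\begin{equation}\label{eq:K}
J_\ell^\pi(z,\vartheta+\delta)\le J_\ell^\pi(z,\vartheta)
+\nabla J_\ell^\pi(z,\vartheta)^\top\delta+K_j\|\delta\|^2
\end{equation}
for all $(\pi,\vartheta)\in\G_j(\theta)$, all $z$, and all $\delta$ with
$\vartheta+\delta\in O$. By \eqref{eq:lr2}, $K_j$ is finite and $K_0\le BL^2$. Define
\begin{gather*}
\Lambda_j(\theta)\coloneqq\sum_{i=1}^s\big[2g(\theta)-g(\theta+\rho_j\mathsf e_i)-g(\theta-\rho_j\mathsf e_i)\big],\\
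\beta_j\coloneqq5B+9sK_jr_j^2,\qquad M_j\coloneqq2^j\Lambda_j(\theta)+(2s+1)\beta_j .
\end{gather*}
The second difference $\Lambda_j$ can have either sign. We keep its sign
throughout, because its integral over $\Theta$ nearly cancels.

\begin{lemma}\label{lem:cluster}
Let $\ell=2^j\le H$. There is a vector $D_0$ such that, for all
$(\pi,\vartheta)\in\G_j(\theta)$ and all $z$,
\[
\|\nabla J^\pi_\ell(z,\vartheta)-D_0\|\le M_j/r_j
\qquad\text{and}\qquad
J_\ell^\pi(z,\theta)\le\ell g(\theta)+M_j+2\beta_j .
\]
\end{lemma}

\begin{proof}
Let $D_0\coloneqq\nabla J_\ell^{\pi_0}(z_0,\theta)$ for some $f_\theta$-optimal
policy $\pi_0$ and some state $z_0$. For $\|y\|\le\rho_j$, put
\[
G(y)\coloneqq\ell g(\theta+y)-\ell g(\theta)-D_0^\top y .
\]
Given $(\pi,\vartheta)$ and $z$, write $v\coloneqq\vartheta-\theta$ and
$D\coloneqq\nabla J^\pi_\ell(z,\vartheta)$. Lemma~\ref{lem:span}(ii),
inequality \eqref{eq:K} and Lemma~\ref{lem:span}(iii) give
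\[
\ell g(\theta+y)-B\le J^\pi_\ell(z,\theta+y)
\le\ell g(\theta+v)+4B+D^\top(y-v)+K_j\|y-v\|^2 .
\]
Since $\|y-v\|\le3\sqrt s\,r_j$, it follows that
\begin{equation}\label{eq:touch}
G(y)\le G(v)+(D-D_0)^\top(y-v)+\beta_j .
\end{equation}
For the pair $(\pi_0,\theta)$ and the state $z_0$, this says that
$G(y)\le\beta_j$ whenever $\|y\|\le\rho_j$. The values of $G$ at the $2s$ points
$\pm\rho_j\mathsf e_i$ sum to $-\ell\Lambda_j(\theta)$. At each of these points,
therefore,
\[
-G(y)\le\ell\Lambda_j(\theta)+(2s-1)\beta_j .
\]
One of them satisfies $(D-D_0)^\top y\le-\rho_j\|D-D_0\|/\sqrt s=-2r_j\|D-D_0\|$.
Using it in \eqref{eq:touch}, together with $\|v\|\le r_j$, we obtain
\[
r_j\|D-D_0\|\le G(v)-G(y)+\beta_j\le M_j .
\]
Finally, \eqref{eq:K} with $\delta=-v$ and Lemma~\ref{lem:span}(iii) yield
\[
J_\ell^\pi(z,\theta)\le\ell g(\vartheta)-D^\top v+\beta_j
=\ell g(\theta)+G(v)+(D_0-D)^\top v+\beta_j\le\ell g(\theta)+M_j+2\beta_j .\qedhere
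\]
\end{proof}

\begin{lemma}\label{lem:double}
If $2^{j+1}\le H$, then $K_{j+1}\le2K_j+4BL^22^j+L2^{j/2}M_j/r_j$.
\end{lemma}

\begin{proof}
Let $\ell=2^j$ and $(\pi,\vartheta)\in\G_{j+1}(\theta)\subset\G_j(\theta)$. The
function $D(z)\coloneqq\nabla J_\ell^\pi(z,\vartheta)$ is measurable, being a limit
of difference quotients. Since $\pi$ is stationary, two applications of
\eqref{eq:K} give
\begin{align*}
J^\pi_{2\ell}(z,\vartheta+\delta)
&=J^\pi_\ell(z,\vartheta+\delta)+\bbe^\pi_{\vartheta+\delta}\big[J^\pi_\ell(z_{\ell+1},\vartheta+\delta)\big]\\
&\le J^\pi_\ell(z,\vartheta)+D(z)^\top\delta+2K_j\|\delta\|^2
+\bbe^\pi_{\vartheta+\delta}\big[J^\pi_\ell(z_{\ell+1},\vartheta)\big]
+\bbe^\pi_{\vartheta+\delta}\big[D(z_{\ell+1})^\top\delta\big].
\end{align*}
By Lemma~\ref{lem:span}, $J_\ell^\pi(\cdot,\vartheta)-\ell g(\vartheta)$ takes values
in $[-B,4B]$. Hence \eqref{eq:lr2}, with $M=5B/2$, provides a vector $b$ that does
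not depend on $\delta$ and satisfies
\[
\bbe^\pi_{\vartheta+\delta}\big[J^\pi_\ell(z_{\ell+1},\vartheta)\big]
\le\bbe^\pi_{\vartheta}\big[J^\pi_\ell(z_{\ell+1},\vartheta)\big]+b^\top\delta+4BL^2\ell\|\delta\|^2 .
\]
By Lemma~\ref{lem:cluster}, $D(z_{\ell+1})^\top\delta$ is within $M_j\|\delta\|/r_j$
of the constant $D_0^\top\delta$. Hence \eqref{eq:lr1} gives
\[
\bbe^\pi_{\vartheta+\delta}\big[D(z_{\ell+1})^\top\delta\big]
\le\bbe^\pi_{\vartheta}\big[D(z_{\ell+1})\big]^\top\delta+L\sqrt\ell\,(M_j/r_j)\|\delta\|^2 .
\]
Thus $J_{2\ell}^\pi(z,\vartheta+\delta)-J_{2\ell}^\pi(z,\vartheta)$ is at most a linear
function of $\delta$ plus the asserted constant times $\|\delta\|^2$. Since
$J^\pi_{2\ell}(z,\cdot)$ is differentiable and $O$ is open, this linear function
must be $\nabla J_{2\ell}^\pi(z,\vartheta)^\top\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $\kappa_j\coloneqq2^{-j}K_j$ be the curvature per stage. Then
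$K_jr_j^2=a^2\kappa_j/(j+1)^2$, and so
\[
M_j\le2^j\Lambda_j(\theta)+15sB+27s^2a^2\kappa_j/(j+1)^2 .
\]
Divide the inequality of Lemma~\ref{lem:double} by $2^{j+1}$ and use
$14s^2La\le1$. This gives
\[
\kappa_{j+1}\le\kappa_j+2BL^2+\frac{L(j+1)}{2a}M_j
\le\frac{j+2}{j+1}\,\kappa_j+CB(j+1)+\frac{L(j+1)}{2a}\,2^j\Lambda_j(\theta).
\]
After division by $j+2$, the recursion telescopes. As $\kappa_0\le BL^2$, we have
for $2^j\le H$ that
\[
\frac{\kappa_j}{j+1}\le C_0B(j+1)+\frac L{2a}\sum_{i<j}\frac{i+1}{i+2}\,2^i\Lambda_i(\theta),
\]
where $C_0$ depends only on $s$, $L$ and $a$. Consequently,
\[
K_jr_j^2\le U_j(\theta)\coloneqq a^2C_0B+\frac{La}{2(j+1)}\sum_{i<j}\frac{i+1}{i+2}\,2^i\Lambda_i(\theta).
\]
By Lemmas~\ref{lem:span}(ii) and~\ref{lem:cluster}, the expected sum of residuals
is at most $B+M_j+2\beta_j$. This is at most
\[
W_j(\theta)\coloneqq B+2^j\Lambda_j(\theta)+(2s+3)\big(5B+9sU_j(\theta)\big).
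\]
The function $W_j$ is continuous. It is nonnegative because $\G_j(\theta)$ is
nonempty and the residuals are nonnegative.

It remains to show that $\int_\Theta2^i\Lambda_i\dd\theta\le CB$ for every $i$.
Consider a line parallel to a coordinate axis that meets $\Theta$ in a segment
$[t_1,t_2]$. Regard $g$ as a function on this line, and put
$w(t)\coloneqq g(t)-g(t-\rho_i)$. Then $|w|\le BL\rho_i$ by
Lemma~\ref{lem:span}(i), and
\[
\int_{t_1}^{t_2}\big[2g(t)-g(t+\rho_i)-g(t-\rho_i)\big]\dd t
=\int_{t_1}^{t_1+\rho_i}w(t)\dd t-\int_{t_2}^{t_2+\rho_i}w(t)\dd t\le2BL\rho_i^2 .
\]
Fubini's theorem now gives $\int_\Theta\Lambda_i\dd\theta\le CB\rho_i^2\le CB2^{-i}$.
\end{proof}

\section{Regret of the Bayesian policy}

We now apply the stability estimate to the posterior predictive density. We then
show what can go wrong when the policy is recomputed at every stage.

\subsection{Regret with doubling epochs}

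The statistical input is a posterior moment bound that is uniform in the true
parameter. Appendix~\ref{app:post} derives it from Assumption~\ref{as:stat}.

\begin{lemma}\label{lem:post}
If Assumption~\ref{as:stat} holds, then for all $\theta\in\Theta$ and $N\ge1$,
\[
\bbe_\theta\int_\Theta\|\vartheta-\theta\|^4\,\mathsf p_N(\vartheta)\dd\vartheta\le CN^{-2}.
\]
\end{lemma}

The next result shows that, on average over $\theta$, the policy $\pi_N^*$ loses
$O(N^{-1}\log^2(2N)+H^{-1})$ per stage during its epoch.

\begin{lemma}\label{lem:epoch}
Let Assumptions~\ref{as:stat} and~\ref{as:span} hold, and let $\gamma\in(0,1)$ and
$N=2^k$. There is a continuous function $E_k\ge0$ on $\Theta$ such that every policy
satisfying \eqref{eq:epoch} for this $N$ obeys
\[
\bbe_\theta\sum_{t=N+1}^{2N}\Delta_\theta(z_t,u_t)\le E_k(\theta),
\qquad\text{and}\qquad
\int_\Theta E_k\dd\theta\le CB\big((k+2)^2+N/H\big).
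\]
\end{lemma}

\begin{proof}
Let $\bar\theta_N$ be the posterior mean, and let
$d_N^2\coloneqq\int_\Theta\|\vartheta-\theta\|^2\mathsf p_N(\vartheta)\dd\vartheta$.
Then $\|\bar\theta_N-\theta\|\le d_N$. Apply \eqref{eq:taylor} at $\bar\theta_N$ and
average over the posterior. The linear term vanishes, so
$\|q_N-f_{\bar\theta_N}\|_1\le L^2d_N^2/2$. Since $La\le1$, we conclude that
\[
d_N\le r_j\quad\text{implies}\quad(\pi_N^*,\bar\theta_N)\in\G_j(\theta).
\]
By Lemma~\ref{lem:post} and the inequalities of Jensen and Markov,
$\bbp_\theta(d_N>r_j)\le CN^{-2}4^j(j+1)^4$.

Let $n\ge0$ be the largest integer with $2^n\le H$ and $2^n(n+1)^2\le N$. Condition
on the history up to $z_{N+1}$, which fixes $\pi_N^*$ and $d_N$. If $d_N\le r_0$,
take the largest $j\le n$ with $d_N\le r_j$, split the epoch into $N2^{-j}$ blocks
of length $2^j$, and apply Proposition~\ref{prop:stab} to each block. If
$d_N>r_0$, use $\Delta_\theta\le2B$. The expected sum of residuals is therefore at most
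\begin{multline*}
N\Big[2^{-n}W_n(\theta)+\sum_{j<n}2^{-j}W_j(\theta)\bbp_\theta(d_N>r_{j+1})+2B\,\bbp_\theta(d_N>r_0)\Big]\\
\le N2^{-n}W_n(\theta)+\frac CN\Big[B+\sum_{j<n}2^j(j+2)^4W_j(\theta)\Big]\eqqcolon E_k(\theta).
\end{multline*}
Its integral is at most $CB\,[N2^{-n}+N^{-1}2^n(n+1)^4]$, and the second term in
the bracket is at most the first. By the maximality of $n$, either
$N2^{-n}<2N/H$ or $N2^{-n}<2(n+2)^2\le2(k+2)^2$.
\end{proof}

We can now state the main result.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:stat} and~\ref{as:span} hold. There is a constant $C$,
depending only on the statistical model, such that the following statements hold
for every initial state.

{\rm(i)} For every $\gamma\in(0,1)$,
\[
\int_\Theta R_\gamma(\hat\pi_\gamma,\theta)\,p(\theta)\dd\theta\le CB\log^3\frac2{1-\gamma}.
\]

{\rm(ii)} For every $T\ge2$,
\[
\int_\Theta R_T(\hat\pi,\theta)\,p(\theta)\dd\theta\le CB\log^3T .
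\]

{\rm(iii)} For every $\varepsilon>0$ and Lebesgue-almost every $\theta\in\Theta$,
\[
\limsup_{T\to\infty}\frac{R_T(\hat\pi,\theta)}{\log^3T\,(\log\log T)^{1+\varepsilon}}<\infty .
\]
\end{theorem}

Two comments precede the proof. First, the integral in (ii) cannot be replaced by
a supremum. Predicting the tosses of a coin with unknown bias $\pm T^{-1/2}$
already costs order $T^{1/2}$. The theorem shows that such difficult parameters
are rare in every problem of bounded span. Second, the span condition concerns
each optimal policy only under its own model. Nothing is assumed about how that
policy behaves under a different parameter, which is the content of
Proposition~\ref{prop:stab}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Since $\Delta_\theta=\Q_{f_\theta}V_{f_\theta}-V_{f_\theta}$, telescoping gives
\[
R_\gamma(\hat\pi_\gamma,\theta)=\bbe_\theta\sum_{t\ge1}\gamma^{t-1}\Delta_\theta(z_t,u_t)
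\le2B+\sum_{k\ge0}e^{-2^k/H}E_k(\theta).
\]
The claim follows from Lemma~\ref{lem:epoch}, the boundedness of $p$, and the estimate
\[
\sum_{k\ge0}e^{-2^k/H}\big((k+2)^2+2^k/H\big)\le C\log^3(2H).
\]

(ii) Let $N=2^k<T$ and $\ell\coloneqq\min\{N,T-N\}$. Define $g$, $\Delta_\theta$ and
$E_k$ with the discount factor of this epoch, for which $H=2N$. Apply
Lemma~\ref{lem:span}(ii) to the stages $N+1,\dots,N+\ell$, conditionally on the
preceding history. On these stages, every policy has expected cost at least
$\ell g(\theta)-B$. Since the residuals are nonnegative, $\hat\pi$ has expected cost
at most $\ell g(\theta)+E_k(\theta)+2B$. Hence
\begin{equation}\label{eq:sum}
R_T(\hat\pi,\theta)\le B+\sum_{k:\,2^k<T}\big(E_k(\theta)+3B\big),
\qquad\int_\Theta E_k\dd\theta\le CB(k+2)^2 .
\end{equation}
Integration gives the claim.

(iii) With $E_k$ as in (ii), the series
$\sum_kE_k(\theta)(k+2)^{-3}\log^{-1-\varepsilon}(k+2)$ has a finite integral, so it
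converges almost everywhere. At each point of convergence,
$\sum_{k\le n}E_k(\theta)=O(n^3\log^{1+\varepsilon}n)$. Now use \eqref{eq:sum}.
\end{proof}

\subsection{Solving the Bellman equation at every stage}

The sequential scheme of \cite{MSZ} applies each $\pi_N^*$ for a single stage.
Theorem~\ref{thm:upper}(i) fails for this scheme, because a controller that treats
its current model as permanent may pay for the same adjustment many times.

\begin{proposition}\label{prop:every}
There is a problem with one context, Bernoulli randomness and $\X=\U=[0,1]$ that
satisfies Assumptions~\ref{as:stat} and~\ref{as:span} and has the following
property. For every $\gamma\in(0,1)$, the policy $u_t=\pi^*_{t-1}(z_t)$ has
discounted Bayesian regret at least $C^{-1}(1-\gamma)^{-1/2}-C$.
\end{proposition}

The proof is in Appendix~\ref{app:every}.

\section{Sharpness of the rate}

In a static problem with quadratic loss, the regret is of order $\log T$. We now
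show that the two additional logarithms in Theorem~\ref{thm:upper} are
unavoidable, whatever the statistical model.

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~\ref{as:stat} hold. There is a control problem with a compact metric
state space and $\U=[0,1]$ that satisfies Assumption~\ref{as:span} with $B=1$ and
has the following property. For every initial state, policy $\pi$, $T\ge2$ and
$\gamma\in(0,1)$,
\[
\int_\Theta R_T(\pi,\theta)p(\theta)\dd\theta\ge\frac1C\log^3T-C,
\qquad
\int_\Theta R_\gamma(\pi,\theta)p(\theta)\dd\theta\ge\frac1C\log^3\frac1{1-\gamma}-C .
\]
Moreover, for every policy, $\limsup_{T\to\infty}R_T(\pi,\theta)/\log^3T>0$ on a set
of positive Lebesgue measure.
\end{theorem}

The control in our construction is a set point that should match an unknown
probability. The state holds moving averages of past errors at all dyadic time
scales. An error $\delta$ in the set point costs about $k\delta^2$ per stage at
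scale $k$, for $k$ up to about $\log_2(1/|\delta|)$. A fixed fee for changing the
set point prevents the controller from profiting from the fluctuations of the
averages.

\paragraph{The control problem.}
Fix an interior point $\theta_0$ of $\Theta$, and let $\partial_1$ denote the
derivative in the first coordinate of the parameter. Since the Fisher information
is nonsingular, $\partial_1f(\cdot|\eta^\circ,\theta_0)$ is not almost everywhere zero
for some context $\eta^\circ$. This function integrates to zero, so the set $A$
where it is positive has positive measure. Define
\[
\mu_q\coloneqq\int_Aq(\xi|\eta^\circ)\dd\xi,\qquad\mu(\theta)\coloneqq\mu_{f_\theta}.
\]
By Assumption~\ref{as:stat}(iii), $\mu$ is continuously differentiable. Hence there
are $b,r>0$ such that the closed ball of radius $2r$ about $\theta_0$ lies in $\Theta$, and
$\partial_1\mu\ge b$ on this ball.

Let $\U=[0,1]$ and $\X=[0,1]\times[-1,1]^{\mathbb N}$, with elements $x=(v,y)$ and
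$y=(y_1,y_2,\dots)$. Put $\sigma\coloneqq2^{-66}$; we make no attempt to optimize
constants. In contexts other than $\eta^\circ$, the state does not move and the cost
is zero. In context $\eta^\circ$, let $\zeta\coloneqq\sigma(\one_A(\xi)-u)$. The next
state is $(u,y')$, where
\begin{equation}\label{eq:filter}
y_k'=(1-4^{-k})y_k+2^{-k}(1-|y_k|)\zeta\in[-1,1],
\end{equation}
and the cost is
\begin{equation}\label{eq:cost}
c=400\cdot\one_{\{u\ne v\}}+\zeta\sum_{k\ge1}k2^{-k}y_k\in[-2,402].
\end{equation}
We normalize the cost in the proof of the theorem. The following lemma supplies a
bounded potential function for this system.

\begin{lemma}\label{lem:potential}
For $|\delta|\le\sigma$, there are functions
$\Psi_\delta\colon[-1,1]^{\mathbb N}\to[-200,200]$, jointly measurable in
$(\delta,y)$, with the following property. If $\zeta$ is a random variable with
$|\zeta|\le1$ and mean $\delta$, and $y'$ is given by \eqref{eq:filter}, then
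\begin{equation}\label{eq:drift}
\delta\sum_{k\ge1}k2^{-k}y_k+\bbe\,\Psi_\delta(y')-\Psi_\delta(y)
\ge\omega(\delta)\coloneqq\frac{\delta^2}{64}\log^2\frac1{|\delta|},
\end{equation}
where $\omega(0)\coloneqq0$.
\end{lemma}

\begin{proof}
Take $\Psi_0=0$. For $\delta\ne0$, let $m$ be the least positive integer with
$m2^m|\delta|\ge32$. Since $|\delta|\le2^{-66}$, we have $m\ge65$. Minimality gives
$(m-1)2^{m-1}|\delta|<32$, and hence $2^m|\delta|\le1$. Define
\[
\Psi_\delta(y)\coloneqq\sum_{k=1}^mk\,\psi(2^k\delta y_k),\qquad\psi(w)\coloneqq w-w^2/2 .
\]
Then
$|\Psi_\delta|\le\frac32|\delta|\sum_{k\le m}k2^k=\frac32|\delta|\big((m-1)2^{m+1}+2\big)\le200$.

Fix $k\le m$ and write $\alpha=2^{-k}$, so that $|\delta|\le\alpha$. By
\eqref{eq:filter},
\begin{align*}
\bbe\,y_k'-y_k&=-\alpha^2y_k+\alpha\delta(1-|y_k|),\\
\bbe\,(y_k')^2-y_k^2&\le-\alpha^2y_k^2+2\alpha^2|y_k|(1-|y_k|)+\alpha^2(1-|y_k|)^2=\alpha^2(1-2y_k^2).
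\end{align*}
It follows that
\[
\alpha\delta y_k+\bbe\,\psi(\delta y_k'/\alpha)-\psi(\delta y_k/\alpha)
\ge\delta^2\big(\tfrac12-|y_k|+y_k^2\big)\ge\delta^2/4 .
\]
Multiply by $k$ and sum over $k\le m$. For the remaining scales, use
$\sum_{k>m}k2^{-k}=(m+2)2^{-m}$ and $2^{-m}\le m|\delta|/32$. The left-hand side of
\eqref{eq:drift} is then at least
\[
\frac{\delta^2m(m+1)}8-\frac{\delta^2m(m+2)}{32}\ge\frac{\delta^2m^2}{16}.
\]
Finally, $4^m\ge m2^m\ge1/|\delta|$, so $m\ge\frac12\log(1/|\delta|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first bound the cost of an arbitrary policy when the randomness has conditional
density $q$. Let $\delta(u)\coloneqq\sigma(\mu_q-u)$, which is the mean of $\zeta$
under control $u$, and let $\Phi(v,y)\coloneqq\Psi_{\delta(v)}(y)$. The fee in
\eqref{eq:cost} is at least $\Psi_{\delta(v)}(y)-\Psi_{\delta(u)}(y)$. By
Lemma~\ref{lem:potential}, therefore,
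\[
\bbe\big[c_t+\Phi(x_{t+1})-\Phi(x_t)\big]\ge\omega_t
\coloneqq\bbe\big[\one_{\{\eta_t=\eta^\circ\}}\,\omega(\delta(u_t))\big]\ge0 .
\]
Summation gives
\begin{equation}\label{eq:costlower}
\bbe\sum_{t=1}^Tc_t\ge\sum_{t=1}^T\omega_t-400,
\qquad
\bbe\sum_{t\ge1}\gamma^{t-1}c_t\ge\sum_{t\ge1}\gamma^{t-1}\omega_t-400 .
\end{equation}
The second inequality is the average of the first over $T$ with weights
$(1-\gamma)\gamma^{T-1}$.

The constant control $u_t=\mu_q$ pays the fee at most once, and its other costs
have mean zero. Thus all optimal values, discounted or $T$-stage, lie in
$[-400,400]$. Now replace $c$ by $(c+2)/800$. By Remark~\ref{rem:meas},
Assumption~\ref{as:span} holds with $B=1$. For $q=f_\theta$,
\eqref{eq:costlower} gives
\begin{equation}\label{eq:reglower}
R_T(\pi,\theta)\ge\frac1{800}\sum_{t=1}^T\omega_t-1,
\qquad
R_\gamma(\pi,\theta)\ge\frac1{800}\sum_{t\ge1}\gamma^{t-1}\omega_t-1 .
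\end{equation}

Next, we bound $\omega_t$ from below by Le Cam's two-point method
\cite[Chapter~2]{Tsybakov}. Put $\nu^\circ\coloneqq\nu(\eta^\circ)$ and
$\epsilon_t\coloneqq\nu^\circ/(2L\sqrt t)$, and define
\[
S_t(\theta)\coloneqq\big\{\eta_t=\eta^\circ,\ |u_t-\mu(\theta)|\ge b\epsilon_t/2\big\},
\qquad\chi_t(\theta)\coloneqq\bbp^\pi_\theta(S_t(\theta)).
\]
Choose $t_0$, depending only on the statistical model, so that for all $t\ge t_0$
and all initial contexts,
\[
\epsilon_t\le r,\qquad\bbp(\eta_t=\eta^\circ)\ge3\nu^\circ/4,\qquad
\omega(\sigma b\epsilon_t/2)\ge\frac{\log^2t}{Ct}.
\]
Let $t\ge t_0$, $\|\theta-\theta_0\|\le r$ and
$\theta'\coloneqq\theta+\epsilon_t\mathsf e_1$. Since
$\mu(\theta')-\mu(\theta)\ge b\epsilon_t$, the events $S_t(\theta)$ and $S_t(\theta')$
cover $\{\eta_t=\eta^\circ\}$. By \eqref{eq:lr1} with $M=1/2$, applied conditionally
on the random seed, the probabilities of $S_t(\theta')$ under $\theta$ and $\theta'$
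differ by at most $\nu^\circ/4$. Hence
$\chi_t(\theta)+\chi_t(\theta')\ge\nu^\circ/2$. Integrating over $\theta$ and using
the lower bound on $p$, we obtain
\begin{equation}\label{eq:chi}
\int_\Theta\chi_t(\theta)p(\theta)\dd\theta\ge1/C,\qquad t\ge t_0 .
\end{equation}

The function $\omega$ is even and increasing on $[0,\sigma]$. Therefore
$\omega_t\ge\chi_t(\theta)\log^2t/(Ct)$ for $t\ge t_0$ and $\theta\in\Theta$. Both
Bayesian lower bounds now follow from \eqref{eq:reglower} and \eqref{eq:chi}, using
$\gamma^{t-1}\ge1/e$ for $t\le H$ in the discounted case.

For the last assertion, note that the functions
$(\log T)^{-3}\sum_{t=t_0}^T\chi_t(\theta)t^{-1}\log^2t$ are uniformly bounded. By
\eqref{eq:chi}, their integrals against $p$ stay away from zero as $T\to\infty$. By
the reverse Fatou lemma, their upper limit is positive on a set of positive measure.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:post}}\label{app:post}

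We adapt the classical testing and likelihood ratio arguments of
\cite{Schwartz,IH} to Markov contexts.

\begin{proof}[Proof of Lemma~\ref{lem:post}]
We first construct tests. By Assumption~\ref{as:stat}(iii), the map
$\theta\mapsto\nabla f_\theta$ is Lipschitz into $L^1(\nu\otimes\mathrm d\xi)$. Hence
\[
\mathcal K\coloneqq\Big\{\int_0^1v^\top\nabla f_{\theta+trv}\dd t:\
\|v\|=1,\ r\ge0,\ \theta\in\Theta,\ \theta+rv\in\Theta\Big\}
\]
is compact in this space. Its elements are $(f_{\theta+rv}-f_\theta)/r$ for $r>0$ and
$v^\top\nabla f_\theta$ for $r=0$. None is zero, by Assumption~\ref{as:stat}(iv), so
all have norm at least $2b$ for some $b>0$. Let $\phi=(\phi_i)$ consist of the signs
of the elements of a finite $b$-net in $\mathcal K$. Then
$\bar\phi(\theta)\coloneqq\sum_\eta\nu(\eta)\int_\Xi\phi(\xi,\eta)f(\xi|\eta,\theta)\dd\xi$
satisfies
\begin{equation}\label{eq:separate}
\|\bar\phi(\vartheta)-\bar\phi(\theta)\|_\infty\ge b\|\vartheta-\theta\|,
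\qquad\theta,\vartheta\in\Theta .
\end{equation}
Since the context chain is finite and irreducible, the Poisson equation
\[
w(\eta)-\sum_{\eta'}\varpi_{\eta,\eta'}w(\eta')=\int_\Xi\phi_i(\xi,\eta)f(\xi|\eta,\theta)\dd\xi-\bar\phi_i(\theta)
\]
has a solution with $|w|\le C$. The variables
$\phi_i(\xi_t,\eta_t)-\bar\phi_i(\theta)+w(\eta_{t+1})-w(\eta_t)$ are bounded
martingale differences under $\bbp_\theta$. With
$\hat\phi_N\coloneqq N^{-1}\sum_{t\le N}\phi(\xi_t,\eta_t)$, the Azuma--Hoeffding
inequality gives
\begin{equation}\label{eq:azuma}
\bbp_\theta\big(\|\hat\phi_N-\bar\phi(\theta)\|_\infty\ge br/2\big)\le Ce^{-Nr^2/C},
\qquad r>0,\ \theta\in\Theta .
\end{equation}

Now fix $\theta\in\Theta$ and $\tau\ge1$. Define
$\lambda(\vartheta)\coloneqq\prod_{t\le N}f(\xi_t|\eta_t,\vartheta)/f(\xi_t|\eta_t,\theta)$ and
\[
S\coloneqq\{\vartheta\in\Theta:\|\vartheta-\theta\|>\tau N^{-1/2}\},\qquad
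S_0\coloneqq\{\vartheta\in\Theta:\|\vartheta-\theta\|\le\tau^{-5}N^{-1/2}\}.
\]
Let $A_1$ be the event $\|\hat\phi_N-\bar\phi(\theta)\|_\infty<b\tau N^{-1/2}/2$. By
\eqref{eq:separate} and \eqref{eq:azuma}, we have
$\bbp_\theta(A_1^c)\le Ce^{-\tau^2/C}$ and
$\bbp_\vartheta(A_1)\le Ce^{-N\|\vartheta-\theta\|^2/C}$ for $\vartheta\in S$. Hence
\[
\bbe_\theta\Big[\one_{A_1}\int_S\lambda p\dd\vartheta\Big]
=\int_S\bbp_\vartheta(A_1)p(\vartheta)\dd\vartheta\le CN^{-s/2}e^{-\tau^2/C}.
\]
Let $A_2$ be the event that the Lebesgue average of $\lambda$ over $S_0$ is at least
$1/2$. By \eqref{eq:lr1}, $\bbe_\theta|\lambda(\vartheta)-1|\le L\tau^{-5}$ on $S_0$.
Markov's inequality thus gives $\bbp_\theta(A_2^c)\le2L\tau^{-5}$. Since $\Theta$ is
compact and convex with nonempty interior, $S_0$ has volume at least
$\tau^{-5s}N^{-s/2}/C$. On $A_2$, therefore,
$\int_\Theta\lambda p\dd\vartheta\ge\tau^{-5s}N^{-s/2}/C$. Combining these bounds,
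\[
\bbe_\theta\int_S\mathsf p_N(\vartheta)\dd\vartheta
\le Ce^{-\tau^2/C}+2L\tau^{-5}+C\tau^{5s}e^{-\tau^2/C}\le C\tau^{-5}.
\]
The expected posterior fourth moment of $N^{1/2}\|\vartheta-\theta\|$ is thus at most
$1+C\int_1^\infty4\tau^{-2}\dd\tau$.
\end{proof}

\section{Proof of Proposition~\ref{prop:every}}\label{app:every}

\begin{proof}[Proof of Proposition~\ref{prop:every}]
Let $\xi$ be Bernoulli with mean $\theta$, let the prior be uniform on
$\Theta=[1/4,3/4]$, and take $O=(1/8,7/8)$. Set
\[
F(x,u,\xi)=u,\qquad c(x,u,\xi)=\one_{\{u\ne x\}}+(u-\xi)^2 .
\]
For a mixture $q$ with mean $m$, substitution in \eqref{eq:bellman} shows that
\[
V_q(x)=Hm(1-m)+\min\{1,H(x-m)^2\},
\]
and that every minimizing control satisfies $|u-m|\le H^{-1/2}$. Both assumptions
hold, with $B=2$.

Let $m_n$ and $v_n$ be the posterior mean and variance after $n$ observations.
Bayes' rule shows that $m_{n+1}-m_n$ equals $v_n/m_n$ or $-v_n/(1-m_n)$, so
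$|m_{n+1}-m_n|\ge v_n$. If $v_n>2H^{-1/2}$, then $u_{n+2}\ne u_{n+1}$, and the policy
pays the fee at stage $n+2$.

For $n\ge32$, the sample mean lies in $\Theta$ with probability at least $1/4$ under
the joint law of the parameter and the data. This follows from Chebyshev's
inequality for $\theta\in[3/8,5/8]$. On this event, the log-likelihood has its
unconstrained maximum in $\Theta$, and its second derivative is at least $-16n$ on
$\Theta$. Hence $\mathsf p_n\le C\sqrt n$, which implies $v_n\ge1/(Cn)$.

The fee is therefore paid with probability at least $1/4$ at each stage $n+2$ with
$32\le n\le\sqrt H/C$. These stages have discount weight at least $1/e$. The
expected quadratic cost is at least $\theta(1-\theta)$ at every stage, whereas
$V_{f_\theta}\le H\theta(1-\theta)+1$. The Bayesian regret is thus at least
$\sqrt H/C-C$.
\end{proof}

\end{document}
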